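# A sharp gap condition for second order convergence of the doubly-constrained trust region algorithm with unrestricted steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly-constrained trust region algorithm of Shahabuddin chooses in each iteration between a classical step and a structured step. Its convergence theory places two safeguards on the structured step, and gives second order criticality only at one limit point and at isolated limit points. We drop the safeguards and allow any second step that achieves the decrease demanded of the classical one.

Consider unconstrained problems with locally Lipschitz Hessian, and runs with bounded iterates, model Hessian errors that vanish and are of the order of the radius, and classical steps attaining a fraction of the optimal model decrease. We prove that every limit point is second order critical if $f-f_*=o(\|\nabla f\|+\lambda_{\min}(\nabla^2f)^2)$ on bounded sets as $f$ decreases to the limit value $f_*$. If the level $f_*$ contains a critical point with indefinite Hessian, this condition is also necessary for the conclusion to hold on all such runs. Every analytic or semialgebraic function satisfies it. We also give first order analogues, sufficiency under convex constraints, rates under a Łojasiewicz inequality, and two radius rules that make the condition unnecessary for unconstrained problems with exact, bounded, Lipschitz Hessians.

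**Key words.** trust region algorithm, partial separability, second order convergence, convex constraints, Kurdyka–Łojasiewicz inequality

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

A trust region algorithm computes its step from a quadratic model inside a ball, and adjusts the radius according to how well the model predicted the decrease. In the convergence theory the radius serves two purposes. It guarantees a decrease at points that are not critical, and it limits how far the iterates can move.

We consider the problem

$$(P)\qquad \min_{x\in X} f(x),$$

where $X\subseteq\Re^n$ is nonempty, closed and convex. When $f$ is *partially separable*, that is, a sum of element functions with large invariant subspaces, each element can be given its own radius [7]. The doubly-constrained algorithm of Shahabuddin [14] computes such a structured step alongside the classical one and takes one of the two. The structured step need not lie in the ball, so the radius no longer serves its second purpose.

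Two safeguards compensate for this in [14]. One bounds the growth of the criticality measure along the structured step. The other ties the length of that step to its model decrease when there is negative curvature. Under them, Theorem 2.23 of [14] shows that the gradients tend to zero, that a bounded sequence of iterates has *some* second order critical limit point, and that *isolated* limit points are second order critical. The conclusions of [14] ask for a method that avoids evaluating the criticality measure.

These statements follow those of Moré and Sorensen [11] for a single trust region. For that method, all limit points are second order critical if the radius is forced to grow on very successful iterations [8, §6.6]. Rieussec and Bastin [13] analyse a wide family of radius updates, again for steps inside the ball. Steps from an outside source are studied in [9] and [8, §10.4]. In [9], arbitrary extra steps give $\liminf\|\nabla f(x_k)\|=0$, while the full limit is obtained when their length is controlled by the radius or by the decrease. Analyses based on the Kurdyka–Łojasiewicz inequality [1], [12] also need such control, since they bound the length of the path of the iterates.

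In this paper the length of the second step is not controlled at all. Let $f_*=\lim f(x_k)$, and let $\lambda$ denote the least eigenvalue of $\nabla^2f$. For bounded runs on unconstrained problems, under the model assumptions of Section 2, our results are as follows.

| Models | Every limit point is | provided that, as $f\downarrow f_*$ on bounded sets, |
|---|---|---|
| order one | critical | $f-f_*=o(\Vert\nabla f\Vert)$ |
| order two | critical | $f-f_*=o(\Vert\nabla f\Vert^{1/2}+\lvert\lambda\rvert)$ |
| order two | second order critical | $f-f_*=o(\Vert\nabla f\Vert+\lambda^2)$ |

Each condition is also necessary, function by function, for the conclusion to hold on all such runs. For this the level $f_*$ must contain a noncritical point (first two rows) or a critical point with indefinite Hessian (last row). All three conditions hold for analytic and semialgebraic functions.

The proof compares the radius with the decrease that remains. Under the last condition, the radius can shrink only while its square is much larger than $f(x_k)-f_*$. A single visit near a saddle point would then cost more decrease than is left, however the algorithm arrived there.

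Section 2 states the algorithm and proves the convergence theorems. Section 3 proves necessity, and shows that the word "isolated" cannot simply be deleted from the theorem of [14].

## 2. The Unrestricted Doubly-Constrained Algorithm

The norm is Euclidean, and $f$ is continuously differentiable on an open set containing $X$. At $x_k\in X$ we have $g_k=\nabla f(x_k)$, a symmetric matrix $B_k$ and a radius $\Delta_k>0$. The classical step $s_k^a$ is a feasible approximate solution of

$$(SP_a)\qquad \min\ m_k(s)=g_k^Ts+\tfrac12s^TB_ks,\qquad \|s\|\le\Delta_k,\quad x_k+s\in X.$$

The second step $s_k^b$ is any vector with $x_k+s_k^b\in X$. We write

$$\delta f_k^a=f(x_k)-f(x_k+s_k^a),\qquad \delta m_k^a=-m_k(s_k^a),\qquad r_k^a=\delta f_k^a/\delta m_k^a,$$

and likewise for $s_k^b$. We also put $\hat\Delta_k=\min(\Delta_k,1)$. Throughout we consider infinite runs, with $\delta m_k^a>0$ for all $k$. The next assumption is in force in Sections 2.1–2.3.

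**Assumption 2.1.** *The sequence $\{x_k\}$ is bounded.*

The algorithm is monotone, so $f(x_k)$ decreases to a limit $f_*$. We put $e_k=f(x_k)-f_*$. Let $K$ be the set of points of $X$ within distance 1 of the closed convex hull of the iterates. It is compact and convex.

*Criticality measures and the gap condition.* The following quantities are used in the analysis. Measuring criticality by the decrease available in a ball follows [5], where Taylor models are used in place of $f$.

**DEFINITION 2.2.** *For $x\in X$ and $h>0$, let $N_X(x)$ be the normal cone of $X$, and set*

$$\alpha(x)=\operatorname{dist}\big(0,\nabla f(x)+N_X(x)\big),\qquad D(x,h)=f(x)-\min\{f(y):y\in X,\ \|y-x\|\le h\}.$$

*Set $\sigma_1=\alpha$. Set $\sigma_2=\alpha^{1/2}+|\lambda|$ if $X=\Re^n$, and $\sigma_2=\alpha^{1/2}$ otherwise.*

Equivalently, $\alpha(x)$ is the least $a\ge0$ such that $-\nabla f(x)^Td\le a\|d\|$ whenever $x+d\in X$. It vanishes exactly at critical points, and equals $\|\nabla f(x)\|$ when $X=\Re^n$. We do not assume that it is continuous.

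In what follows, $q$ is the order of the models and $p$ is the order of criticality sought. They are integers with $1\le p\le q\le2$.

**DEFINITION 2.3.** *The gap condition $G(p,q)$ holds at the level $f_*$ if*

$$\frac{\sigma_q(y_j)^p}{f(y_j)-f_*}\to\infty$$

*for every bounded sequence $\{y_j\}\subset X$ with $f(y_j)>f_*$ and $f(y_j)\to f_*$.*

Since $\sigma_2^2\ge\alpha$ and the denominator tends to zero, we have

$$G(1,1)\ \Longrightarrow\ G(2,2)\ \Longrightarrow\ G(1,2).\tag{2.1}$$

*The models.* We say that the models have order $q=1$ or $q=2$ if the corresponding assumption below holds for some constants $L>0$ and $\kappa\in(0,1]$.

**Assumption 2.4 (order one).** *$\nabla f$ is locally Lipschitz, $\|B_k\|\le L$, and*

$$\delta m_k^a\ge\kappa\max\{-g_k^Td-\tfrac L2\|d\|^2:\ x_k+d\in X,\ \|d\|\le\hat\Delta_k\}.$$

**Assumption 2.5 (order two).** *$\nabla^2f$ exists and is locally Lipschitz. The errors $\epsilon_k=\|B_k-\nabla^2f(x_k)\|$ satisfy $\epsilon_k\le L\Delta_k$ and $\epsilon_k\to0$, and*

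$$\delta m_k^a\ge\kappa\max\{-m_k(d):\ x_k+d\in X,\ \|d\|\le\hat\Delta_k\}.$$

We set $\epsilon_k=0$ when $q=1$. Increasing $L$ if necessary, we take it to be a Lipschitz constant on $K$ for the $q$th derivative of $f$.

The maximum in Assumption 2.4 is at most $\alpha(x_k)\min(\alpha(x_k)/L,\hat\Delta_k)$. For bounded $B_k$, the required decrease therefore follows from the sufficient decrease condition of [14]. The decrease in Assumption 2.5 is more than [14] asks of the classical step. Without constraints it is delivered by the method of [11]. With constraints it can be expensive to obtain.

**2.6. The algorithm.** *Let $0<\mu_1\le\mu_2<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$, $x_0\in X$ and $\Delta_0>0$. Iteration $k$ is as follows.*

1. *Choose $B_k$ and compute $s_k^a$.*
2. *Obtain $s_k^b$ by any method.*
3. *If $\delta f_k^b\ge\mu_1\delta m_k^a$, we may set $x_{k+1}=x_k+s_k^b$. If this is not done and $r_k^a\ge\mu_1$, set $x_{k+1}=x_k+s_k^a$. In both cases the iteration is successful. Otherwise set $x_{k+1}=x_k$.*
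4. *Choose $\Delta_{k+1}\in[\gamma_1,\gamma_2]\Delta_k$ if $r_k^a<\mu_1$, and $\Delta_{k+1}\in[1,\gamma_3]\Delta_k$ if $r_k^a\ge\mu_2$. Otherwise set $\Delta_{k+1}=\Delta_k$.*

We make three remarks.

1. Call iteration $k$ a *contraction* if $r_k^a<\mu_1$. Every unsuccessful iteration is a contraction, and only contractions reduce the radius. Every successful iteration satisfies
$$f(x_k)-f(x_{k+1})\ge\mu_1\delta m_k^a.\tag{2.2}$$

2. The algorithm of [14] is the special case in which $s_k^b$ is taken when
$$r_k^b\ge\mu_1,\qquad \delta m_k^b\ge\delta m_k^a,\qquad \alpha(x_k+s_k^b)-\alpha(x_k)\le\kappa_1\Delta_k.\tag{2.3}$$
Its second order theory also requires
$$\delta m_k^b\ge-\kappa\lambda(x_k)\|s_k^b\|^2.\tag{2.4}$$
Algorithm 2.6 requires neither (2.3) nor (2.4).

3. The iterates need not converge, even for polynomials and without second steps. For $f(u,v)=v^4$, the points $x_k=((-1)^k/4,(2/3)^k)$ with $\Delta_k=1$ form a run with exact Hessians and global solutions of $(SP_a)$. A finite length argument is thus not available.

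### 2.1. First order convergence

The lemmas below assume models of order $q$. They are stated for general $p$ so that they also serve in Section 2.2.

**LEMMA 2.7.** *(a) If $\Delta_k\le1$, then $|\delta f_k^a-\delta m_k^a|\le L\Delta_k^{q-1}\|s_k^a\|^2$.*

*(b) If $0<h\le\hat\Delta_k$, then $\delta m_k^a\ge\kappa\big(D(x_k,h)-(\epsilon_k+Lh)h^q\big)$.*

*Proof.* Let $x_k+d\in X$ and $\|d\|\le1$. The segment from $x_k$ to $x_k+d$ lies in $K$, so Taylor's theorem gives

$$|f(x_k+d)-f(x_k)-g_k^Td|\le\tfrac L2\|d\|^2\qquad(q=1),$$

$$|f(x_k+d)-f(x_k)-m_k(d)|\le\big(\tfrac12\epsilon_k+\tfrac L6\|d\|\big)\|d\|^2\qquad(q=2).$$

For (a), take $d=s_k^a$ and use $\|B_k\|\le L$ or $\epsilon_k\le L\Delta_k$. For (b), take $d$ attaining $D(x_k,h)$ and insert it in the maximum of Assumption 2.4 or 2.5. ∎

The next lemma is an elementary case of Ekeland's variational principle [10].

**LEMMA 2.8.** *For $x\in X$ and $h>0$ there is $y\in X$ with*

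$$\|y-x\|\le h,\qquad f(x)-D(x,h)\le f(y)\le f(x),\qquad \alpha(y)\le2D(x,h)/h.$$

*Proof.* Put $a=2D(x,h)/h$. If $a=0$, take $y=x$. Otherwise let $y$ minimize $f(\cdot)+a\|\cdot-x\|$ over the points of $X$ within distance $h$ of $x$. Then $a\|y-x\|\le f(x)-f(y)\le D(x,h)$, so $\|y-x\|\le h/2$. If $y+d\in X$, minimality gives $f(y+td)-f(y)\ge-at\|d\|$ for small $t>0$. Hence $\alpha(y)\le a$. ∎

We now show that a contraction at a small radius reveals a point, at nearly the same level, where $\sigma_q$ is small.

**LEMMA 2.9.** *There is a constant $C$ with the following property. If $k$ is a contraction and $\Delta_k\le1$, then $\delta m_k^a\le C\Delta_k^{q+1}$, and there is $y_k\in K$ with*

$$\sigma_q(y_k)\le C\Delta_k,\qquad f(x_k)-C\Delta_k^{q+1}\le f(y_k)\le f(x_k).$$

*Proof.* Write $s=s_k^a$ and $C_0=L/(1-\mu_1)$. Since $(1-\mu_1)\delta m_k^a<\delta m_k^a-\delta f_k^a$, Lemma 2.7(a) gives

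$$\delta m_k^a\le C_0\Delta_k^{q-1}\|s\|^2\le C_0\Delta_k^{q+1}.\tag{2.5}$$

Lemma 2.7(b) then gives $D(x_k,\Delta_k)\le(C_0/\kappa+2L)\Delta_k^{q+1}$. Let $y_k$ be the point supplied by Lemma 2.8 with $h=\Delta_k$. It has the required function value, and $\alpha(y_k)\le2(C_0/\kappa+2L)\Delta_k^q$.

It remains to bound $|\lambda(y_k)|$ when $q=2$ and $X=\Re^n$. Let $\beta$ be the least eigenvalue of $B_k$.

*Case 1: $\beta<0$.* A step of length $\Delta_k$ along a suitably signed eigenvector shows that $\delta m_k^a\ge\kappa|\beta|\Delta_k^2/2$. By (2.5), $|\beta|\le2C_0\Delta_k/\kappa$.

*Case 2: $\beta\ge0$.* We have

$$-m_k(s/2)=\tfrac12\delta m_k^a+\tfrac18s^TB_ks\ge\tfrac18\beta\|s\|^2,$$

so $\delta m_k^a\ge\kappa\beta\|s\|^2/8$. As $s\ne0$, (2.5) gives $\beta\le8C_0\Delta_k/\kappa$.

In both cases $|\lambda(y_k)|\le|\beta|+\epsilon_k+L\Delta_k\le(8C_0/\kappa+2L)\Delta_k$. ∎

The following estimate takes the place of a bound on the step length.

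**LEMMA 2.10.** *If $G(p,q)$ holds at $f_*$, then $e_k/\hat\Delta_k^p\to0$.*

*Proof.* If there are finitely many contractions, the radii are bounded away from zero and the claim is clear. So suppose that there are infinitely many.

We first prove the claim along the contractions. If it fails, then $e_k\ge c\hat\Delta_k^p$ for some $c>0$ on an infinite set of contractions. On this set $\Delta_k\to0$, and hence $\Delta_k^{q+1}=o(e_k)$. For large $k$ in the set, the points of Lemma 2.9 satisfy

$$0<\tfrac12e_k\le f(y_k)-f_*\le e_k,\qquad \sigma_q(y_k)^p\le C^p\Delta_k^p\le\frac{2C^p}{c}\big(f(y_k)-f_*\big).$$

This contradicts $G(p,q)$.

For general $k$, let $j$ be the last contraction before $k$. Then $\hat\Delta_k\ge\gamma_1\hat\Delta_j$ and $e_k\le e_j$. Since $j\to\infty$ with $k$, the claim follows. ∎

Call $\bar x\in X$ a *descent point of order $p$* if there are $c,\rho>0$ such that $D(x,h)\ge ch^p$ whenever $x\in X$, $\|x-\bar x\|\le\rho$ and $0<h\le\rho$.

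**LEMMA 2.11.** *If $G(p,q)$ holds at $f_*$, no limit point of $\{x_k\}$ is a descent point of order $p$.*

*Proof.* Suppose that the limit point $\bar x$ is one. We may assume that $\rho\le1$ and $L\rho\le c/4$. Let $k$ be so large that $\epsilon_k\le c/4$, and suppose $\|x_k-\bar x\|\le\rho$. Lemma 2.7(b) with $h=\rho\hat\Delta_k$ gives

$$\delta m_k^a\ge c_1\hat\Delta_k^p,\qquad c_1=\kappa c\rho^p/2.\tag{2.6}$$

Suppose that there are infinitely many successful iterations. Unsuccessful iterations do not move the iterate, so infinitely many successful ones satisfy (2.6). For these, (2.2) gives $e_k\ge\mu_1c_1\hat\Delta_k^p$, contrary to Lemma 2.10.

Otherwise $x_k=\bar x$ and $k$ is a contraction for all large $k$, so $\Delta_k\to0$. Then (2.6) contradicts (2.5). ∎

**THEOREM 2.12.** *Let the iterates be bounded and the models have order $q$. If $G(1,q)$ holds at $f_*$, then every limit point of Algorithm 2.6 is critical for $(P)$.*

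*Proof.* If $\bar x\in X$ is not critical, there is $w\in X$ with $\nabla f(\bar x)^T(w-\bar x)<0$. By continuity of $\nabla f$, there is $c>0$ such that $f(x+t(w-x))\le f(x)-ct$ for all $x\in X$ near $\bar x$ and all $t$ in a fixed interval $[0,t_0]$ with $0<t_0\le1$. These steps are feasible and have length at most $t(\|w-\bar x\|+1)$. Thus $\bar x$ is a descent point of order one, and Lemma 2.11 applies. ∎

### 2.2. Second order convergence

The main theorem covers all limit points, isolated or not. Its constrained part does not need strict complementarity.

**THEOREM 2.13.** *Let the iterates be bounded and the models have order two, and let $G(2,2)$ hold at $f_*$. Then every limit point $\bar x$ of Algorithm 2.6 is critical, and the following hold.*

*(a) If $X=\Re^n$, then $\nabla^2f(\bar x)$ is positive semidefinite. Hence $g_k\to0$ and $\liminf_k\lambda(x_k)\ge0$.*

*(b) Let $X$ be given by finitely many $C^2$ inequalities $c_i(x)\le0$, and let $I$ index those active at $\bar x$. Suppose that $\{\nabla c_i(x)\}_{i\in I}$ has constant rank near $\bar x$. If $\ell=f+\sum_{i\in I}\pi_ic_i$ is a Lagrangian with $\nabla\ell(\bar x)=0$, then*

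$$v^T\nabla^2\ell(\bar x)v\ge0\quad\text{whenever }\nabla c_i(\bar x)^Tv=0\text{ for all }i\in I.$$

*Proof.* Criticality follows from (2.1) and Theorem 2.12. Part (a) is part (b) with no constraints, together with the boundedness of the iterates.

Suppose that $v$ violates (b). By the constant rank theorem there is a $C^2$ diffeomorphism $\Phi$ near $\bar x$ such that $(c_i)_{i\in I}\circ\Phi^{-1}$ depends only on the first $n_0$ coordinates, where $n_0$ is the rank. The first $n_0$ coordinates of $\Phi'(\bar x)v$ vanish. Hence the $C^2$ map

$$\Gamma(x,t)=\Phi^{-1}\big(\Phi(x)+t\Phi'(\bar x)v\big)$$

satisfies $\Gamma(x,0)=x$, $\partial_t\Gamma(\bar x,0)=v$, and $c_i(\Gamma(x,t))=c_i(x)$ for $i\in I$. The other constraints stay inactive near $\bar x$, so $\Gamma(x,t)\in X$ for $x\in X$ near $\bar x$ and small $|t|$.

The difference $\ell(\Gamma(x,t))-f(\Gamma(x,t))$ does not depend on $t$, and $\nabla\ell(\bar x)=0$. Therefore

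$$\partial_t^2(f\circ\Gamma)(\bar x,0)=v^T\nabla^2\ell(\bar x)v<0.$$

By continuity, this derivative is at most $-2c$ near $(\bar x,0)$ for some $c>0$. Choosing the sign of $t$ to make the linear term nonpositive gives $f(\Gamma(x,t))\le f(x)-ct^2$. Also $\|\Gamma(x,t)-x\|=O(|t|)$ uniformly in $x$. So $\bar x$ is a descent point of order two, contrary to Lemma 2.11. ∎

To verify the gap conditions we use the Kurdyka–Łojasiewicz inequality. Suppose that $f$ and $X$ are definable in one o-minimal structure, for instance semialgebraic. Then for each $\bar y\in X$ there are $\eta>0$ and a continuous concave function $\psi$ on $[0,\eta)$, with $\psi(0)=0$ and $\psi'>0$ on $(0,\eta)$, such that

$$\psi'\big(f(y)-f(\bar y)\big)\,\alpha(y)\ge1\tag{2.7}$$

for all $y\in X$ near $\bar y$ with $0<f(y)-f(\bar y)<\eta$; see [2], [4]. If $X$ is semialgebraic and $f$ is real analytic or semialgebraic, (2.7) holds with $\psi(t)=ct^{1-\theta}$ for some $\theta\in[0,1)$ [3].

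**COROLLARY 2.14.** *For these classes of problems, all three gap conditions hold at every level. They may therefore be omitted from Theorems 2.12 and 2.13.*

*Proof.* If $G(1,1)$ fails, there is a sequence $y_j\to\bar y$ in $X$ with $0<t_j=f(y_j)-f(\bar y)\to0$ and $\alpha(y_j)\le At_j$ for some constant $A$. By (2.7) and concavity, $1\le At_j\psi'(t_j)\le A\psi(t_j)\to0$, which is impossible. Now use (2.1). ∎

### 2.3. Rates of convergence

Suppose that for some $b>0$, $\eta\in(0,1]$ and $\theta\in[\frac q{q+1},1]$,

$$\alpha(y)\ge b\,(f(y)-f_*)^\theta\quad\text{for all }y\in K\text{ with }0<f(y)-f_*\le\eta.\tag{2.8}$$

A smaller exponent can always be raised to $q/(q+1)$. By compactness of $K$, (2.8) holds with some $\theta<1$ in the analytic and semialgebraic cases above.

**THEOREM 2.15.** *Let the iterates be bounded and the models have order $q$, with exact Hessians if $q=2$. Let (2.8) hold. If $\theta=q/(q+1)$, then $e_k$ tends to zero R-linearly. Otherwise*

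$$e_k=O\big(k^{-q/((q+1)\theta-q)}\big).$$

*Proof.* We may assume that $0<e_k\le\eta$ for $k\ge k_0$. Put $\rho_k=\nu e_k^{\theta/q}$, where $\nu>0$ is so small that

$$\nu\le\min(1,2/b),\qquad L\nu^q\le b/8,\qquad 8C_0\nu^q<\kappa b,$$

with $C_0$ as in (2.5).

We claim that $D(x_k,h)\ge bhe_k^\theta/4$ for $0<h\le\rho_k$. The right side is at most $e_k/2$, so we may suppose $D(x_k,h)<e_k/2$. Then Lemma 2.8 and (2.8) give $2D(x_k,h)/h\ge b(e_k/2)^\theta$, which proves the claim. Lemma 2.7(b) now yields

$$\delta m_k^a\ge\tfrac18\kappa b\,e_k^\theta\min(\Delta_k,\rho_k).\tag{2.9}$$

If $\Delta_k\le\rho_k$, the right side exceeds $C_0\Delta_k^{q+1}$, so $k$ is not a contraction by (2.5). Since $\rho_k$ is nonincreasing, induction gives $\Delta_k\ge c\rho_k$ with $c=\min(\gamma_1,\Delta_{k_0}/\rho_{k_0})$.

Put $\xi=\theta(q+1)/q-1$. By (2.2) and (2.9), successful iterations satisfy $e_k-e_{k+1}\ge c'e_k^{1+\xi}$ for some $c'>0$. By convexity, each of them increases $e_k^{-\xi}$ by at least $\xi c'$ if $\xi>0$, and increases $\log(1/e_k)$ by at least $c'$ if $\xi=0$. So the number $n_k$ of successful iterations among $k_0,\dots,k-1$ is $O(e_k^{-\xi})$ or $O(\log(1/e_k))$, respectively. Finally,

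$$c\rho_k\le\Delta_k\le\Delta_{k_0}\gamma_3^{n_k}\gamma_2^{k-k_0-n_k}$$

gives $k=O(1+n_k+\log(1/e_k))$. Solving for $e_k$ completes the proof. ∎

For $q=2$ and $2/3<\theta<1$, the rate $k^{-2/(3\theta-2)}$ is the one known for cubic regularization [16]. For unconstrained convex functions, which correspond to $\theta=1$, Sirotenko [15] proved the rate $k^{-2}$ for the single trust region method. That proof uses an estimate of the model decrease by the function gap, of which (2.9) is a nonconvex analogue.

### 2.4. Second order convergence without a gap condition

The gap condition can be exchanged for a rule that enlarges the radius. The iterates may then be unbounded, and the classical step needs only the decrease required in [14]. With bounded Hessians, and $\lambda_k=\lambda(x_k)$, that requirement can be written as

$$\delta m_k^a\ge\kappa\|g_k\|\min(\|g_k\|,\hat\Delta_k),\qquad \delta m_k^a\ge-\kappa\lambda_k\Delta_k^2.\tag{2.10}$$

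Write $s_k=x_{k+1}-x_k$. Part (b) below adapts the expansion argument of [8, §6.6] to steps that leave the ball.

**THEOREM 2.16.** *Let $X=\Re^n$, and let $f$ be bounded below with a bounded, Lipschitz Hessian. Let $B_k=\nabla^2f(x_k)$, and let (2.10) hold. Then $g_k\to0$ and $\liminf_k\lambda_k\ge0$ in each of the following cases.*

*(a) For a fixed $\tau>0$, the radius from step 4 is raised if necessary so that $\Delta_{k+1}\ge\tau\|s_k\|$ always, and $\Delta_{k+1}\ge\Delta_k+\tau\|s_k\|$ when $r_k^a\ge\mu_2$.*

*(b) Accepted second steps satisfy (2.3) and (2.4). For a fixed $\gamma\in(1,\gamma_3]$, we have $\Delta_{k+1}\ge\gamma\Delta_k$ when $r_k^a\ge\mu_2$.*

*Proof.* Let $L$ be a Lipschitz constant of both $\nabla f$ and $\nabla^2f$. The function $\omega=\max(\|\nabla f\|,-\lambda)$ is Lipschitz, and we must show that $\omega(x_k)\to0$.

Fix $\epsilon>0$. If $\omega(x_k)\ge\epsilon$, then (2.10) gives $\delta m_k^a\ge c\hat\Delta_k^2$ with $c=c(\epsilon)>0$. Also $|\delta f_k^a-\delta m_k^a|\le L\Delta_k^3$. So there is $\bar\Delta>0$ such that

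$$\omega(x_k)\ge\epsilon\ \text{ and }\ \Delta_k\le\bar\Delta\quad\Longrightarrow\quad r_k^a\ge\mu_2.\tag{2.11}$$

Let $T(\epsilon)$ be the set of successful $k$ with $\omega(x_k)\ge\epsilon$. Suppose that $\omega(x_k)\ge2\epsilon$ infinitely often. Unsuccessful iterations keep the iterate and shrink the radius, so (2.11) shows that $T(2\epsilon)$ is infinite. By (2.2), $\Delta_k\to0$ along $T(\epsilon)$.

(a) Take a large $k\in T(2\epsilon)$. Since $\Delta_k<\Delta_0$, there is a last $i<k$ with $r_i^a<\mu_2$. The update gives

$$\Delta_k\ge\max(\gamma_1\Delta_i,\tau\|s_i\|)+\tau\sum_{i<l<k}\|s_l\|.$$

Hence $\Delta_i\le\Delta_k/\gamma_1$ and $\|x_k-x_i\|\le\Delta_k/\tau$. For large $k$ this forces $\Delta_i\le\bar\Delta$ and $\omega(x_i)\ge\epsilon$, contrary to (2.11).

(b) We first show that $t_k=\|g_k\|/\Delta_k$ is bounded. The gradients are bounded, because $\|g_k\|^2\le2L(f(x_0)-\inf f)$. So for a large enough constant $\bar t$, the inequality $t_k\ge\bar t$ implies $\Delta_k\le\min(1,\|g_k\|)$, then $\delta m_k^a\ge\kappa\bar t\Delta_k^2$, and then $r_k^a\ge\mu_2$.

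By (2.3), $\|g_{k+1}\|\le\|g_k\|+C_1\Delta_k$ for all $k$, where $C_1=\max(\kappa_1,L)$. Thus $t_{k+1}\le(t_k+C_1)/\gamma$ if $t_k\ge\bar t$, and $t_{k+1}\le(\bar t+C_1)/\gamma_1$ otherwise. It follows that $t_k$ is bounded, and that

$$\|g_k\|+\|g_{k+1}\|\le C_2\Delta_k$$

for some constant $C_2$.

In particular $g_k\to0$ along $T(\epsilon)$, so $\lambda_k\le-\epsilon$ for large $k\in T(\epsilon)$. For these $k$, (2.3), (2.4), (2.10) and the trapezoidal rule give

$$\mu_1\kappa\epsilon\|s_k\|^2\le f(x_k)-f(x_{k+1})\le\tfrac12C_2\Delta_k\|s_k\|+L\|s_k\|^3.$$

The first inequality shows that $s_k\to0$ along $T(\epsilon)$. The two together then give $\|s_k\|\le C_3\Delta_k$ for large $k\in T(\epsilon)$, with a constant $C_3$.

Take a large $k\in T(2\epsilon)$. By (2.11), the radius grows by a factor of at least $\gamma$ at every large index in $T(\epsilon)$. It also tends to zero along that set, so there is a first index $l>k$ outside $T(\epsilon)$. We have

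$$\|x_l-x_k\|\le\frac{C_3\gamma}{\gamma-1}\Delta_{l-1},\qquad \Delta_l\le\gamma_3\Delta_{l-1}.$$

For large $k$ this gives $\omega(x_l)\ge\epsilon$ and $\Delta_l\le\bar\Delta$. Then $l\in T(\epsilon)$ by (2.11), a contradiction. ∎

## 3. Sharpness Results

We first show that the gap conditions cannot be weakened for Algorithm 2.6. We then turn to the algorithm of [14] with its safeguards in place.

### 3.1. Necessity of the gap conditions

**THEOREM 3.1.** *Let $X=\Re^n$ and $1\le p\le q\le2$, and let the $q$th derivative of $f$ be locally Lipschitz. If $p=1$, let $\bar x$ be a noncritical point. If $p=2$, let $\bar x$ be a critical point whose Hessian has eigenvalues of both signs. Put $f_*=f(\bar x)$. For any values of $\mu_1,\mu_2,\gamma_1,\gamma_2,\gamma_3$ allowed in Algorithm 2.6, the following are equivalent.*

*(a) $G(p,q)$ holds at $f_*$.*

*(b) Every bounded run with models of order $q$ and $f(x_k)\to f_*$ has only $p$th order critical limit points.*

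*(c) No such run in which every $s_k^a$ solves $(SP_a)$ globally has $\bar x$ as a limit point.*

*Proof.* Theorems 2.12 and 2.13 show that (a) implies (b), and (b) clearly implies (c). We suppose that (a) fails and construct a run violating (c).

After passing to a subsequence, there are a constant $A$ and a bounded sequence $\{y_j\}$ such that $t_j=f(y_j)-f_*$ satisfies

$$0<t_j\le1,\qquad t_{j+1}\le\gamma_1^4t_j/4,\qquad \sigma_q(y_j)\le At_j^{1/p}.$$

Let $H(x)=0$ if $q=1$, and $H(x)=\nabla^2f(x)$ if $q=2$. Let $v=\nabla f(\bar x)$ if $p=1$, and let $v$ be an eigenvector of $\nabla^2f(\bar x)$ with positive eigenvalue if $p=2$.

As $t\downarrow0$, the quotient $(f(\bar x+tv)-f_*)/t^p$ has a positive limit. So, after discarding finitely many $j$ and increasing $A$, there are points $z_j\to\bar x$ on this ray with

$$f(z_j)=f_*+t_j/2,\qquad 0<\|\nabla f(z_j)\|\le At_j^{1-1/p},\qquad \|H(z_j)\|\le A.$$

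Choose $\nu>0$ with $A(\nu/\gamma_1+\nu^2/\gamma_1^2)\le1/4$, and put $\rho_j=\nu t_j^{1/p}$. Then $\rho_{j+1}\le\gamma_1^2\rho_j$.

*Models at $y_j$.* Let $\rho_j\le\Delta\le1$, so that $\sigma_q(y_j)\le(A/\nu)\Delta$. By Taylor's theorem there is a constant $A'$, independent of $j$ and $\Delta$, such that for $\|s\|\le\Delta$,

$$f(y_j)-f(y_j+s)\le A'\Delta^{q+1},\qquad -\nabla f(y_j)^Ts-\tfrac12s^TH(y_j)s\le A'\Delta^{q+1}.$$

We take $A'$ so large that the least eigenvalue of $H(y_j)$ is also at most $A'\Delta^{q-1}$.

Fix $M$ with $\mu_1(M-A')/2>A'$. At $y_j$, with radius $\Delta$, use the matrix

$$B=H(y_j)-M\Delta^{q-1}I.$$

A step along a suitably signed least eigenvector of $B$, together with the bound above, shows that a global solution of $(SP_a)$ has

$$\tfrac12(M-A')\Delta^{q+1}\le\delta m^a\le(A'+M)\Delta^{q+1}.$$

Hence the iteration is a contraction. Since $q+1>p$, we may discard finitely many more $j$ so that

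$$\gamma_3\rho_j/\gamma_1\le1,\qquad (A'+M)(\rho_j/\gamma_1)^{q+1}\le t_j/2.$$

*The run.* Start at the first remaining $y_j$, with radius $\rho_j$. Suppose that the run arrives at $y_j$ with a radius in $[\rho_j,1]$. While $\Delta_k\ge\rho_j/\gamma_1$, set $s_k^b=0$. These iterations are unsuccessful, and the radius stays at least $\rho_j$.

As soon as $\Delta_k<\rho_j/\gamma_1$, take $s_k^b=z_j-y_j$. This is allowed because $\delta f_k^b=t_j/2\ge\delta m_k^a$. The new radius lies in $[\gamma_1\rho_j,\rho_j/\gamma_1]$.

At $z_j$ use $B=H(z_j)$. Then

$$0<\delta m^a\le At_j^{1-1/p}\rho_j/\gamma_1+A(\rho_j/\gamma_1)^2\le t_j/4\le f(z_j)-f(y_{j+1}).$$

We may therefore take $s^b=y_{j+1}-z_j$. The new radius lies in $[\gamma_1^2\rho_j,\gamma_3\rho_j/\gamma_1]\subset[\rho_{j+1},1]$, and the construction repeats.

The run is bounded, its radii tend to zero, and $\|B_k-H(x_k)\|\le M\Delta_k^{q-1}$. Its models therefore have order $q$. It visits every $z_j$, so $f(x_k)\to f_*$ and $\bar x$ is a limit point. ∎

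### 3.2. An example with exact Hessians and safeguards

For $q=2$, the preceding construction uses the error allowed in $B_k$. The next one uses exact Hessians and meets all the hypotheses of Theorem 2.23 of [14].

**THEOREM 3.2.** *For any $\kappa_1>0$ and any constants allowed in Algorithm 2.6, there is a bounded $f\in C^\infty(\Re^3)$, with bounded derivatives of every order, that admits a bounded run with the following properties. The Hessians are exact, each $s_k^a$ solves $(SP_a)$ globally, (2.3), (2.4) and (2.10) hold, and $\nabla^2f$ has a negative eigenvalue at a limit point.*

*Proof.* Put $d_j=\gamma_2^j$, $b=\min(\kappa_1,1)$ and $A=4/(1-\gamma_2)$. Fix $j_0\ge3$ with $d_{j_0}\le1/2$. Choose smooth functions of one variable as follows:

- $0\le a\le b$, with $a=b$ on $(-\infty,0]$ and $a=0$ on $[1,\infty)$;
- $w(u)=-u$ on $[-1,2]$, $w=-3$ on $[5/2,\infty)$, and $w$ is constant on $(-\infty,-2]$;
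- $\zeta$ is supported in $(-1/2,1/2)$, with $\zeta(t)=t$ near 0;
- $\phi$ is supported in $[-1,1]$, with $\phi=1$ near 0.

Define

$$F_j(u)=bd_j\big(A+w(u)\big)+bd_j^{\,j+1}\zeta\big((u-3)/d_j\big),$$

$$f(u,v,z)=\sum_{j\ge j_0}\phi\big(8j^2(v-1/j)\big)F_j(u)+a(u)(\cos z-1).$$

The terms of the sum have disjoint supports. Their derivatives of order $m$ are $O(j^{2m}(d_j+d_j^{\,j+1-m}))$, which is summable in $j$. So $f$ has the stated regularity. Each term vanishes near $v=0$, which gives $\nabla^2f(0)=\operatorname{diag}(0,0,-b)$.

Cycle $j$ of the run starts at $(0,1/j,0)$ with radius $d_j$, and has three stages.

1. While $u<1$, the gradient is $(-bd_j,0,0)$ and the Hessian is $H=\operatorname{diag}(0,0,-a(u))$. The step $s^a=(d_j,0,0)$ solves $(SP_a)$ globally, because it lies on the boundary, $(H+bI)s^a=-g$, and $H+bI$ is positive semidefinite. It has $\delta m^a=bd_j^2$ and $r^a=1$. Take $s^b=s^a$ and keep the radius. The gradient does not change.

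2. At the first point with $u\ge1$, the Hessian is zero. The step $s^a$ is as before and $r^a=1$. Take $s^b=(3-u,0,0)$ and keep the radius. Then $\delta f^b=\delta m^b=bd_j(3-u)\ge\delta m^a$, and the gradient norm decreases.

3. At $(3,1/j,0)$, the gradient is $(bd_j^{\,j},0,0)$ and the Hessian is zero. The step $s^a=(-d_j,0,0)$ has $\delta f^a=0$, so the radius may be reduced to $d_{j+1}$. Let $s^b$ lead to $(0,1/(j+1),0)$. Then
$$\delta f^b=bd_j(A-3-\gamma_2A)=bd_j\ge3bd_j^{\,j}=\delta m^b\ge\delta m^a.$$
The new gradient norm is $bd_{j+1}\le\kappa_1d_j$.

Thus (2.3) holds at every iteration. Also $\delta m_k^a=\|g_k\|\Delta_k$ throughout, and negative curvature occurs only in stage 1, where $-\lambda_k\le b$. Hence (2.4) and (2.10) hold. The starting points of the cycles converge to the origin. ∎

## 4. Conclusions

For bounded runs under Assumption 2.5, the condition $G(2,2)$ makes every limit point second order critical, whatever second steps are accepted. For unconstrained problems it is also necessary at any level containing a critical point with indefinite Hessian. On analytic and semialgebraic problems it holds automatically, so there neither safeguard of [14] is needed and the acceptance test does not involve the criticality measure. For unconstrained problems with exact, bounded, Lipschitz Hessians, either radius rule of Theorem 2.16 gives the same conclusion. Theorem 3.2 shows that some addition to the hypotheses of [14] is unavoidable.

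Two cases are not settled here. Theorem 2.12 needs bounded matrices $B_k$, whereas the safeguarded first order theory of [14] allows them to grow. Under constraints, we have proved only that the gap conditions are sufficient.
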